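# Worst-Case Lognormal Durations: a Short Proof that the Fixed-Point Iterations Converge

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust optimization; Lognormal durations; Fixed-point iterations; Hilbert's projective metric

**Abstract**

Sagnol et al. compute worst-case surgery durations by maximizing a nonnegative combination of exponentials over an axis-parallel ellipsoid. Their main result states that a fixed-point iteration converges to a global maximizer whenever all semi-axes are shorter than $\sqrt2$. It rests on a theorem asserting that the elementwise exponential is $1/\sqrt2$-Lipschitz for Hilbert's projective metric on the positive unit vectors. We give a short, self-contained proof of both statements, with the same constants. Each follows directly from one inequality: the Euclidean distance between two positive unit vectors is at most half their Hilbert distance. We prove this inequality from the orthogonality of the diagonals of a rhombus. Under the same assumption on the semi-axes, the iteration turns out to be a Euclidean contraction of the whole space.

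## 1 Introduction

An allocation of surgical cases to operating rooms must be fixed before the durations of the cases are known. Sagnol et al. [8] protect the allocation against all durations in a confidence region of a lognormal law, and solve the resulting robust problem by cutting planes. Each cut requires a worst-case scenario, hence the global solution of a non-convex problem. Their main result [8, Proposition 3.3] shows that a simple iteration finds this solution when $r\sigma_j<\sqrt2$ for all cases $j$. Here $r$ is the radius of the confidence region and $\sigma_j$ is the standard deviation of the $j$th log-duration.

The proof in [8], which is the only one we know of, depends on a Lipschitz bound for the exponential in Hilbert's projective metric [8, Theorem 3.2]. That bound is obtained in three stages. Nussbaum's description of the metric as an infimum of path lengths [7] is used to show that great circles are geodesics. Integration along these curves then reduces the global Lipschitz constant to a local one. Finally, the local constant is computed by solving two nested optimization problems. The passage to the convergence result also uses the completeness of Hilbert's metric and the Karush–Kuhn–Tucker conditions.

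We replace the three stages by a single comparison of distances (Lemma 3.2), whose proof uses only Pythagoras' theorem and the fact that $\tanh$ is 1-Lipschitz. The Lipschitz bound then takes one line. The convergence result follows from the same lemma and Banach's fixed point theorem in Euclidean space, without passing through the Lipschitz bound.

Several ingredients have close precedents. The iteration is an instance of the gradient method for convex maximization of Journée et al. [5], and Lemma 3.1 is the usual optimality condition for that method. The plan of combining such a condition with a contraction is that of [8]; see also [4].

We do not claim that the inequality of Lemma 3.2 is new. It can be deduced from Cassels' reverse Cauchy–Schwarz inequality [10], which says that positive unit vectors at Hilbert distance $\delta$ have inner product at least $1/\cosh(\delta/2)$. The hyperbolic tangent has accompanied Hilbert's metric since Birkhoff [1], and Cohen and Fausti [3] use it in a sharp comparison with the total variation distance.

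Our Euclidean estimate is also related to the $\frac12$-Lipschitz property of the softmax map; see Böhning [2] and Nair [6]. Wang [9] proves that property by bounding a variance by a range, and the range by a Euclidean norm, and applies it to logit fixed points. The map studied here is the elementwise square root of a softmax, and our estimate is a finite-difference counterpart of those two bounds. Our contribution is the short derivation of the results of [8]; none of the works cited above is needed to check it.

Section 2 states the optimization problem and the iteration. The complete proof is in Section 3.1, and Section 3.2 examines the constants.

## 2 Problem Formulation

Vectors are written in boldface. The functions $\exp$ and $\log$ act elementwise, $\circ$ is the elementwise product, and $\|\cdot\|$ is the Euclidean norm. Let $K$ be the set of vectors of $\mathbb R^n$ with positive coordinates, and let $K^{(2)}:=\{\boldsymbol x\in K:\|\boldsymbol x\|=1\}$. With $\operatorname{osc}(\boldsymbol a):=\max_i a_i-\min_i a_i$, *Hilbert's projective metric* on $K$ is

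$$
d_H(\boldsymbol x,\boldsymbol y):=\log\max_i\frac{x_i}{y_i}+\log\max_i\frac{y_i}{x_i}=\operatorname{osc}(\log\boldsymbol x-\log\boldsymbol y).
$$

Since $(a_i-a_j)^2\le 2(a_i^2+a_j^2)\le2\|\boldsymbol a\|^2$ for $i\ne j$, every vector $\boldsymbol a$ satisfies

$$
\operatorname{osc}(\boldsymbol a)\le\sqrt2\,\|\boldsymbol a\|. \tag{1}
$$

The data are $\boldsymbol\mu\in\mathbb R^n$, $\boldsymbol\sigma\in K$, a radius $r>0$, and a nonzero vector of weights $\boldsymbol v\ge\boldsymbol 0$. For a fixed allocation and a fixed set of rooms in overtime, the separation problem of [8] is, up to an additive constant,

$$
\max\Big\{\sum_{j=1}^n v_je^{y_j}\ :\ \sum_{j=1}^n\sigma_j^{-2}(y_j-\mu_j)^2\le r^2\Big\}. \tag{2}
$$

Here $e^{y_j}$ is the duration of job $j$. Its weight $v_j$ is the overtime rate of its room if that room belongs to the chosen set, and is zero otherwise. We write $S:=\{j:v_j>0\}$.

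The substitution $\boldsymbol y=\boldsymbol\mu+r\boldsymbol\sigma\circ\boldsymbol w$ turns (2) into the maximization of the convex function

$$
\Psi(\boldsymbol w):=\sum_{j=1}^n v_je^{\mu_j+r\sigma_jw_j}
$$

over the ball $\|\boldsymbol w\|\le1$. The algorithm of [8] iterates the map $g:\mathbb R^n\to\mathbb R^n$ given by

$$
g(\boldsymbol w):=\frac{f(\boldsymbol w)}{\|f(\boldsymbol w)\|},\qquad f(\boldsymbol w):=\boldsymbol\sigma\circ\boldsymbol v\circ\exp(\boldsymbol\mu+r\boldsymbol\sigma\circ\boldsymbol w).
$$

Note that $\nabla\Psi=rf$. For every $\boldsymbol w$, the unit vector $g(\boldsymbol w)$ is positive on $S$ and zero elsewhere.

## 3 Solving the separation problem

### 3.1 Convergence of the fixed-point iterations

We begin with the link between the optimization problem and the map $g$.

**Lemma 3.1.** *Every maximizer of $\Psi$ over the unit ball is a fixed point of $g$.*

*Proof.* Let $\boldsymbol w$ be a maximizer. As $g(\boldsymbol w)$ is feasible and $\Psi$ is convex,

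$$
0\ge\Psi(g(\boldsymbol w))-\Psi(\boldsymbol w)\ge r f(\boldsymbol w)^T\big(g(\boldsymbol w)-\boldsymbol w\big)=r\|f(\boldsymbol w)\|\big(1-g(\boldsymbol w)^T\boldsymbol w\big).
$$

Hence $\|g(\boldsymbol w)-\boldsymbol w\|^2\le2-2g(\boldsymbol w)^T\boldsymbol w\le0$. □

The next inequality is the core of the argument.

**Lemma 3.2.** *For all $\boldsymbol x,\boldsymbol y\in K^{(2)}$, we have $\|\boldsymbol x-\boldsymbol y\|\le\frac12\,d_H(\boldsymbol x,\boldsymbol y)$.*

*Proof.* Put $\delta:=d_H(\boldsymbol x,\boldsymbol y)$ and

$$
t_i:=\frac{x_i-y_i}{x_i+y_i}=\tanh\Big(\frac{\log x_i-\log y_i}{2}\Big).
$$

Since $\tanh$ is 1-Lipschitz, the $t_i$ lie in an interval of length $\delta/2$. Its midpoint $c$ satisfies $|t_i-c|\le\delta/4$ for all $i$. The vectors $\boldsymbol x-\boldsymbol y$ and $\boldsymbol x+\boldsymbol y$ are orthogonal because $\|\boldsymbol x\|=\|\boldsymbol y\|$. By Pythagoras' theorem,

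$$
\|\boldsymbol x-\boldsymbol y\|^2\le\|(\boldsymbol x-\boldsymbol y)-c(\boldsymbol x+\boldsymbol y)\|^2=\sum_i(t_i-c)^2(x_i+y_i)^2\le\frac{\delta^2}{16}\|\boldsymbol x+\boldsymbol y\|^2\le\frac{\delta^2}{4}.\qquad\square
$$

Applying (1) and then Lemma 3.2 gives the Lipschitz bound.

**Theorem 3.3** ([8, Theorem 3.2]). *For all $\boldsymbol x,\boldsymbol y\in K^{(2)}$,*

$$
d_H(\exp\boldsymbol x,\exp\boldsymbol y)\le\frac1{\sqrt2}\,d_H(\boldsymbol x,\boldsymbol y).
$$

*Proof.* We have $d_H(\exp\boldsymbol x,\exp\boldsymbol y)=\operatorname{osc}(\boldsymbol x-\boldsymbol y)\le\sqrt2\,\|\boldsymbol x-\boldsymbol y\|\le\frac1{\sqrt2}\,d_H(\boldsymbol x,\boldsymbol y)$. □

Applying the same two inequalities in the opposite order gives the convergence result, together with a Euclidean rate.

**Proposition 3.4** (cf. [8, Proposition 3.3]). *Suppose that $r\sigma_j<\sqrt2$ for all $j$, and set $q:=r\max_j\sigma_j/\sqrt2<1$. Then $g$ has a unique fixed point $\boldsymbol w^*$, and its iterates satisfy*

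$$
\|g^k(\boldsymbol w_0)-\boldsymbol w^*\|\le q^k\|\boldsymbol w_0-\boldsymbol w^*\|\qquad\text{for all }\boldsymbol w_0\in\mathbb R^n,\ k\ge0.
$$

*The point $\boldsymbol y^*:=\boldsymbol\mu+r\boldsymbol\sigma\circ\boldsymbol w^*$ is the unique global maximizer of (2). Moreover, $\boldsymbol w^*$ is a unit vector that is positive on $S$ and zero elsewhere; in particular, $\boldsymbol w^*\in K^{(2)}$ when $\boldsymbol v>\boldsymbol 0$.*

*Proof.* Let $\boldsymbol u,\boldsymbol w\in\mathbb R^n$. The vectors $g(\boldsymbol u)$ and $g(\boldsymbol w)$ vanish outside $S$, and their restrictions to $S$ are positive unit vectors. For $j\in S$, the difference $\log g_j(\boldsymbol u)-\log g_j(\boldsymbol w)$ equals $r\sigma_j(u_j-w_j)$ plus a constant independent of $j$. Lemma 3.2, applied in $\mathbb R^S$, and inequality (1) therefore give

$$
\|g(\boldsymbol u)-g(\boldsymbol w)\|\le\frac12\operatorname{osc}\Big(\big(r\sigma_j(u_j-w_j)\big)_{j\in S}\Big)\le\frac r{\sqrt2}\,\|\boldsymbol\sigma\circ(\boldsymbol u-\boldsymbol w)\|\le q\,\|\boldsymbol u-\boldsymbol w\|. \tag{3}
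$$

Thus $g$ is a contraction of $\mathbb R^n$, and Banach's theorem yields the unique fixed point and the rate. By compactness, $\Psi$ has a maximizer over the unit ball, and by Lemma 3.1 every maximizer equals $\boldsymbol w^*$. The last assertion follows from $\boldsymbol w^*=g(\boldsymbol w^*)$. □

This completes the proof of both results. The statement $\boldsymbol w^*\in K^{(2)}$ in [8] refers to the case $\boldsymbol v>\boldsymbol 0$, to which the proof there reduces by discarding the zero weights. Convergence also holds in Hilbert's metric on the coordinates in $S$, since the logarithm is continuous at the positive limit.

### 3.2 Discussion on the constants

The following remarks are not needed for the proof above.

*A weaker assumption.* The oscillation in (3) involves only two coordinates. When $|S|\ge2$, the Cauchy–Schwarz inequality in these two coordinates shows that (3) holds with $q$ replaced by

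$$
q':=\frac r2\max_{i,j\in S,\ i\ne j}\sqrt{\sigma_i^2+\sigma_j^2}\ \le\ q.
$$

The conclusions of Proposition 3.4 thus hold, with rate $q'$, whenever $q'<1$. One job may then have $r\sigma_j$ close to $2$, provided that the other $r\sigma_i$ are small enough.

*The constant of Theorem 3.3 is optimal for every $n\ge2$.* Given $0<b<1/\sqrt2$, choose $a>b$ and $\varepsilon>0$ with $a^2+b^2+(n-2)\varepsilon^2=1$. For $\boldsymbol x=(a,b,\varepsilon,\dots,\varepsilon)$ and $\boldsymbol y=(b,a,\varepsilon,\dots,\varepsilon)$,

$$
\frac{d_H(\exp\boldsymbol x,\exp\boldsymbol y)}{d_H(\boldsymbol x,\boldsymbol y)}=\frac{a-b}{\log(a/b)}\ge b,
$$

and $b$ can be taken arbitrarily close to $1/\sqrt2$.

*The threshold $\sqrt2$ in Proposition 3.4 cannot be increased.* We use a symmetric example, analogous to the two-action example in [9]. Let $n=2$, $\boldsymbol v=(1,1)$, $\boldsymbol\mu=\boldsymbol 0$ and $r\sigma_1=r\sigma_2=\sqrt2\,\gamma$ with $\gamma>1$. Parametrize the unit circle by $\boldsymbol w(\theta)=\frac1{\sqrt2}(\cos\theta+\sin\theta,\ \cos\theta-\sin\theta)$. By symmetry, the iterations started at the origin reach $\boldsymbol w(0)$ in one step and stay there. However,

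$$
\Psi(\boldsymbol w(\theta))=2e^{\gamma\cos\theta}\cosh(\gamma\sin\theta)=2e^\gamma\Big(1+\frac{\gamma^2-\gamma}2\,\theta^2+O(\theta^4)\Big),
$$

so $\boldsymbol w(0)$ is not a maximizer.

## 4 Conclusion

The Lipschitz bound and the convergence result of [8] both follow from the inequalities $\|\boldsymbol x-\boldsymbol y\|\le\frac12d_H(\boldsymbol x,\boldsymbol y)$ on $K^{(2)}$ and $\operatorname{osc}(\boldsymbol a)\le\sqrt2\,\|\boldsymbol a\|$, applied in the two possible orders. The Euclidean form of the argument also suits the implementation in [8], which stops when two consecutive iterates are within Euclidean distance $\nu$. If $q<1$, then (3) and the triangle inequality show that the last iterate is within $q\nu/(1-q)$ of $\boldsymbol w^*$.
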